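# Sharp Bounds on the Forecasting Gain of Exponential Realized GARCH Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much an exponential volatility model can gain over a linear one when the exponential model is true. We take the daily recursion of the exponential realized GARCH-Itô (ERGI) model, with i.i.d. innovations, finite variance, and coefficients $\gamma\ge0$, $\beta>0$, $\gamma+\beta<1$. We compare population mean squared prediction errors one day ahead. Over a class of weakly right-skewed innovation laws, the supremum of the ratio of the best linear error to the optimal error is exactly
$$1+\frac{\beta^2}{4-(2\gamma+\beta)^2}.$$
The class contains the Gaussian laws and the ERGI laws with positive fluctuation parameter, and the gain within it is always below 25%. A single linear realized GARCH forecast, with the same persistence and half the coefficient $\beta$, meets the bound throughout the class. We also find the exact constant for log-linear models of any order whose autoregressive weights and impulse responses are nonnegative and nonincreasing. For the ERGI recursion without the skewness condition, the best uniform ratio rises from $4/3$ to $2$, and it becomes infinite if an impulse response is negative.

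## 1 Introduction

Daily volatility can be modeled in levels or in logarithms. The heterogeneous autoregressive (HAR) model of Corsi (2009) and the realized GARCH-Itô model of Song et al. (2021) work with levels. The log-linear specifications of Hansen et al. (2012) and Hansen and Huang (2016) work with logarithms. Kim (2021) brought the second approach into the GARCH-Itô framework with the exponential realized GARCH-Itô (ERGI) model, and Song (2026) developed a network version.

The case for the exponential form rests largely on forecasting. Kim (2021) reports that it has a smaller mean squared prediction error (MSPE) than its linear competitors for most of 50 stocks. He also observes that, on data simulated from the exponential model, the linear model captures part of the dynamics. He attributes this to a Taylor approximation that is valid for small log-volatilities. This raises a question: *when the exponential model is true and its fluctuations are not small, how large can its advantage be?*

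Linear and non-linear prediction have been compared for several related processes. Granger and Newbold (1976) derived forecasts for transformed Gaussian series, and Lütkepohl and Xu (2012) studied the logarithmic transformation by simulation and on economic data. The closest bounds that we know are those of Donelson and Maltz (1972) and Kanter (1979). The former concern polynomial functions of the Ornstein–Uhlenbeck process. The latter concern moving averages and depend on the innovation law. The ERGI series is the exponential of a non-Gaussian ARMA process, so neither applies. We are not aware of an exact worst-case constant for such series.

In this paper, we determine that constant. For $\gamma\ge0$, $\beta>0$, $\gamma+\beta<1$, and weakly right-skewed innovations, the proportional reduction in MSPE relative to the best linear forecast has supremum
$$\frac{\beta^2}{4\{1-\gamma(\gamma+\beta)\}}<\frac14 .$$
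The fluctuations may be arbitrarily large, provided that the variance is finite. The bound is guaranteed by a linear realized GARCH forecast whose slope coefficients do not depend on the innovation law.

The laws that approach the bound in our construction combine small Gaussian shocks with rare large upward spikes. This agrees with Christensen et al. (2023), who trace the empirical success of the logarithmic HAR model to its damping of outliers.

Our linear forecast is chosen by the least-favorable-spectrum principle of robust prediction (Hosoya, 1978; Franke, 1985). The main step is to show that mixtures of just two spectra, that of the log-volatility and that of white noise, control every law in the class. We do this by showing that the renewal equation for the impulse responses implies a majorization, which then compares the two prediction errors.

Section 2 states the result for the ERGI recursion, and Section 3 extends it to longer lag structures. Section 4 examines the roles of skewness, the signs of the coefficients, and the loss function. Section 5 evaluates the bound at published estimates, and Section 6 concludes. The proofs are in Section 7.

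## 2 Exponential and linear forecasts

Let $V_n$ be the integrated volatility on day $n$. We use only its daily law, so no assumption on the intraday path is needed. Throughout, the innovations $D_n$, $n\in\mathbb Z$, are i.i.d. and nondegenerate, with
$$\mathbb E D_n=0,\qquad \mathbb E D_n^2<\infty,\qquad \mathbb E e^{2D_n}<\infty. \tag{2.1}$$
They are adapted to a filtration $(\mathcal F_n)$, and $D_n$ is independent of $\mathcal F_{n-1}$. We write $\lambda(u)=\log\mathbb E e^{uD_n}$.

**Definition 1.** Let $|\gamma|<1$ and $|\phi|<1$, where $\phi=\gamma+\beta$. The *ERGI recursion* is
$$\log V_n=h_n+D_n,\qquad h_n=\omega+\gamma h_{n-1}+\beta\log V_{n-1}.$$
We work with its stationary solution
$$\log V_n=m+\sum_{j\ge0}\psi_jD_{n-j}, \tag{2.2}$$
where $m=\omega/(1-\phi)$, and the impulse responses are $\psi_0=1$ and $\psi_j=\beta\phi^{j-1}$ for $j\ge1$.

This is the recursion in Theorem 1 of Kim (2021), with our $\beta$ standing for his $\beta^g$. When $0\le\psi_j\le1$ for all $j$, condition (2.1) gives $\mathbb EV_n^2<\infty$. Put $\mu=\mathbb EV_n$.

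The optimal forecast is the exponential one,
$$\widehat V_n=\mathbb E[V_n\mid\mathcal F_{n-1}]=\exp\{h_n+\lambda(1)\}.$$
For a forecast $F_n$, let $\mathrm{MSPE}(F)=\mathbb E(V_n-F_n)^2$. Define
$$\mathrm{MSPE}_{\exp}=\mathrm{MSPE}(\widehat V),\qquad \mathrm{MSPE}_{\rm lin}=\inf_F\mathrm{MSPE}(F),$$
where the infimum is over the closed linear span of $1,V_{n-1},V_{n-2},\dots$. The *gain* of the exponential model is $1-\mathrm{MSPE}_{\exp}/\mathrm{MSPE}_{\rm lin}$. It is the population out-of-sample $R^2$ against the best linear forecast.

**Definition 2.** A law satisfying (2.1) is *weakly right-skewed* if $\lambda''$ is nondecreasing on $(0,2)$. Equivalently, each exponential tilt of order $u\in(0,2)$ has a nonnegative third cumulant.

**Remark 1.** Subject to (2.1), this class contains all infinitely divisible laws without negative jumps, including the Gaussian laws, and it is closed under convolution. It also contains the innovations of Kim (2021) when his fluctuation parameter $\nu$ is positive. Indeed, integration by parts puts them in the form
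$$D_1=\nu\int_0^1(1-t)e^{\beta_0(1-t)}(W_t^2-t)\,dt,$$
where $W$ is a Brownian motion and $\beta_0$ is his continuous-time coefficient. Diagonalizing this positive quadratic form gives $D_1=\sum_i\zeta_i(N_i^2-1)$, with $\zeta_i>0$ and independent standard normal $N_i$. Hence
$$\lambda''(u)=\sum_i\frac{2\zeta_i^2}{(1-2u\zeta_i)^2}$$
is increasing. His Assumption 1(c) implies the exponential moment condition in (2.1).

**Theorem 1.** *Consider the ERGI recursion with $\gamma\ge0$, $\beta>0$, and $\gamma+\beta<1$. Put*
$$R(\gamma,\beta)=1+\frac{\beta^2}{4-(2\gamma+\beta)^2}.$$

*(a) For every weakly right-skewed law, the stationary linear realized GARCH forecast*
$$F_n=(1-\gamma-\beta)\mu+\Big(\gamma+\frac\beta2\Big)F_{n-1}+\frac\beta2V_{n-1} \tag{2.3}$$
*satisfies $\mathrm{MSPE}(F)\le R(\gamma,\beta)\,\mathrm{MSPE}_{\exp}$.*

*(b) For each fixed $(\gamma,\beta)$,*
$$\sup\frac{\mathrm{MSPE}_{\rm lin}}{\mathrm{MSPE}_{\exp}}=R(\gamma,\beta),$$
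*where the supremum is over weakly right-skewed laws. Equivalently, the gain has supremum $\beta^2/[4\{1-\gamma(\gamma+\beta)\}]$.*

*(c) For every weakly right-skewed law, the forecast*
$$F_n^\circ=\tfrac12V_{n-1}+\tfrac14V_{n-2}+\tfrac18V_{n-3}+\cdots \tag{2.4}$$
*satisfies $\mathrm{MSPE}(F^\circ)\le\frac43\mathrm{MSPE}_{\exp}$.*

Forecast (2.3) keeps the persistence $\gamma+\beta$ and halves the response to the latest observation. By part (b), its guarantee cannot be improved by adding lags or by tuning the coefficients to the innovation law. Forecast (2.4) has no parameters. Since $R(0,\beta)\to4/3$ as $\beta\uparrow1$, no linear method has a better guarantee over the whole parameter region, even if it knows the model.

### 2.1 Forecasts based on realized volatility

The upper bounds persist under additive measurement error. Suppose that $RV_n=V_n+e_n$. Let $(e_n)$ be an $(\mathcal F_n)$-martingale difference sequence with variance $\sigma_e^2$, uncorrelated with the sequence $(V_n)$. The best $\mathcal F_{n-1}$-measurable forecast of $RV_n$ is then $\widehat V_n$, and its error is $\mathrm{MSPE}_{\exp}+\sigma_e^2$.

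Now run (2.3) with $RV$ in place of $V$. Its prediction-error filter is $(1-\phi z)/\{1-(\gamma+\beta/2)z\}$, whose squared coefficients sum to $R(\gamma,\beta)$. Its error in predicting $RV_n$ is therefore
$$\mathrm{MSPE}(F)+R(\gamma,\beta)\sigma_e^2\le R(\gamma,\beta)\,(\mathrm{MSPE}_{\exp}+\sigma_e^2).$$
Thus the bound holds even against a forecaster who observes the past integrated volatilities exactly. The same argument applies to (2.4), with the constant $4/3$.

## 3 Longer lag structures

We next consider
$$\log V_n-m=\sum_{i\ge1}a_i(\log V_{n-i}-m)+D_n.$$
We take the solution (2.2), with impulse responses now given by
$$\psi_0=1,\qquad \psi_j=\sum_{i=1}^ja_i\psi_{j-i}\quad(j\ge1). \tag{3.1}$$

**Assumption 1.** The weights satisfy $a_1>0$, $a_1\ge a_2\ge\dots\ge0$, and $\sum_ia_i\le1$. Moreover, $\sum_j\psi_j^2<\infty$.

Write $A(z)=\sum_{i\ge1}a_iz^i$, and define
$$R(a)=\max_{0\le t\le1}\exp\left[\frac1{2\pi}\int_{-\pi}^{\pi}\log\big\{t+(1-t)|1-A(e^{i\xi})|^2\big\}\,d\xi\right]. \tag{3.2}$$

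**Theorem 2.** *Under Assumption 1, we have $1<R(a)\le4/3$, and the following statements hold.*

*(a) There is a linear forecast $F$, with slope coefficients depending only on $a$, such that*
$$\mathrm{MSPE}(F)\le R(a)\,\mathrm{MSPE}_{\exp}$$
*for every Gaussian innovation law. If $(\psi_j)$ is nonincreasing, the inequality holds for every weakly right-skewed law.*

*(b) The supremum of $\mathrm{MSPE}_{\rm lin}/\mathrm{MSPE}_{\exp}$ over weakly right-skewed laws is at least $R(a)$. It equals $R(a)$ if $(\psi_j)$ is nonincreasing.*

**Remark 2.** Both $(a_i)$ and $(\psi_j)$ are nonincreasing in the long-memory model $1-A(z)=(1-z)^\delta$, $0<\delta<1/2$. They are also nonincreasing when the weights are positive and log-convex, because $(\psi_j)$ is then log-convex (de Bruijn and Erdős, 1953) and bounded. This covers sums of GARCH components with positive coefficients. A stationary logarithmic HAR model with positive coefficients satisfies Assumption 1, but its impulse responses need not be monotone. When they are not, we prove the upper bound only for Gaussian innovations.

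## 4 The role of the conditions

We return to the ERGI recursion. Kim (2021) allows its coefficients to be negative. The next theorem identifies exactly the parameters for which the error ratio is bounded over all innovation laws.

**Theorem 3.** *Consider the ERGI recursion with $\beta\ne0$.*

*(a) If $0<\beta\le1$ and $\gamma+\beta\ge0$, then every law satisfying (2.1) gives*
$$\mathrm{MSPE}_{\rm lin}\le\mathbb E(V_n-V_{n-1})^2\le2\,\mathrm{MSPE}_{\exp}.$$
*The supremum of $\mathrm{MSPE}_{\rm lin}/\mathrm{MSPE}_{\exp}$ over these parameters and laws is $2$. It remains $2$ if we require $\gamma=0$.*

*(b) For every other $(\gamma,\beta)$, the ratio $\mathrm{MSPE}_{\rm lin}/\mathrm{MSPE}_{\exp}$ is unbounded over laws with all exponential moments finite.*

The factor $2$ is approached through rare deep falls in volatility. The logarithm records the depth of a fall, and hence the time of recovery. A linear forecast cannot extract this information from levels that are all close to zero.

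Kim (2021) also uses the relative error $\mathrm{RMSPE}(F)=\mathbb E(F_n/V_n-1)^2$. Under this loss, linear forecasts with nonnegative coefficients have no comparable guarantee.

**Theorem 4.** *Consider the ERGI recursion with $\gamma\ge0$, $\beta>0$, and $\gamma+\beta<1$. For every $\varepsilon\in(0,1)$, there is a weakly right-skewed law under which*

*(a) a constant multiple of $\widehat V_n$ has RMSPE at most $\varepsilon$;*

*(b) every forecast $b_0+\sum_{i\ge1}b_iV_{n-i}$ with nonnegative summable coefficients has RMSPE at least $1-\varepsilon$.*

## 5 Numerical values

All 50 pairs of estimates in Table 3 of Kim (2021) lie in the parameter region of Theorem 1. At these rounded estimates, the supremum of the gain ranges from 7.7% to 13.5%. Table 1 shows the two extremes and four other stocks.

**Table 1.** The bounds of Theorem 1 at published estimates.

| Stock | $\gamma$ | $\beta$ | $R(\gamma,\beta)$ | Supremum of the gain |
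|---|---|---|---|---|
| WMT | 0.52 | 0.40 | 1.083 | 7.7% |
| PG | 0.33 | 0.54 | 1.114 | 10.2% |
| FCX | 0.48 | 0.50 | 1.134 | 11.8% |
| AAPL | 0.08 | 0.68 | 1.140 | 12.3% |
| JPM | 0.15 | 0.68 | 1.152 | 13.2% |
| MRO | 0.39 | 0.58 | 1.156 | 13.5% |

These are population bounds against any linear forecast that is at least as accurate as (2.3). An observed out-of-sample $R^2$ may exceed them because of sampling variation, a poorly tuned linear benchmark, or a failure of the assumptions. Under the assumptions, the exponential form alone cannot account for the excess.

## 6 Conclusions

For the ERGI recursion with $\gamma\ge0$, $\beta>0$, and weakly right-skewed innovations, we found the exact worst-case cost of forecasting linearly. It is a factor below $4/3$, and halving the response to the latest observation secures it. The result extends to models of any order with nonnegative, nonincreasing weights and impulse responses. Larger gains are possible without the skewness condition, with negative impulse responses, or under relative loss.

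Our constants are sharp over a class of laws, and the gain for a particular law may be smaller. We have not treated multi-day horizons or quasi-likelihood loss. We also leave open whether the upper bound in Theorem 2 holds for every weakly right-skewed law when the impulse responses are not monotone.

## 7 Proofs

Rescaling $V$, we assume that $\mu=1$. For a function $f$ on the unit circle $z=e^{i\xi}$, write
$$\langle f\rangle=\frac1{2\pi}\int_{-\pi}^\pi f\,d\xi,\qquad S(f)=\exp\langle\log f\rangle .$$
We use Szegő's theorem (Grenander and Szegő, 1958, Chapter 3): for integrable $f\ge0$, the infimum of $\langle|\Pi|^2f\rangle$ over polynomials with $\Pi(0)=1$ is $S(f)$.

Define
$$K(u,v)=\lambda(u+v)-\lambda(u)-\lambda(v)=\int_0^u\!\!\int_0^v\lambda''(x+y)\,dy\,dx,$$
$$c_k=\sum_{j\ge0}K(\psi_j,\psi_{j+k}),\qquad c_*=\sum_{j\ge1}K(\psi_j,\psi_j).$$

We prove Theorem 2 first and then derive Theorem 1.

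### 7.1 Proof of Theorem 2

In Lemmas 1–3, the process is given by (2.2), with $\psi_0=1$ and $\sum_j\psi_j^2<\infty$.

**Lemma 1.** *Suppose that $0\le\psi_j\le1$ for all $j$, or that $\lambda$ is finite on $\mathbb R$. Then*
$$\mathrm{Cov}(V_0,V_k)=e^{c_k}-1\quad(k\ge0),\qquad \mathrm{MSPE}_{\exp}=e^{c_0}-e^{c_*}.$$

**Proof of Lemma 1.** Let $(u_j)$ be square-summable, with $0\le u_j\le2$ in the first case. Since $\lambda(u)=O(u^2)$ at zero, $\sum_j\lambda(u_j)$ converges. After finitely many factors are removed, the partial products of $\prod_je^{u_jD_j}$ are bounded in $L^2$, and they converge almost surely. Hence
$$\mathbb E\exp\Big(\sum_ju_jD_j\Big)=\exp\Big\{\sum_j\lambda(u_j)\Big\}.$$
Apply this identity to $V_0$, $V_0V_k$, and $\widehat V_0^{\,2}$, and divide the second moments by $\mu^2=1$. This gives $\mathbb EV_0V_k=e^{c_k}$ and $\mathbb E\widehat V_0^{\,2}=e^{c_*}$. Finally, $\mathrm{MSPE}_{\exp}=\mathbb EV_0^2-\mathbb E\widehat V_0^{\,2}$. $\blacksquare$

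**Lemma 2.** *Suppose that $0<\psi_j<1$ for $j\ge1$. Let $\Pi(z)=\sum_{j\ge0}\pi_jz^j$ have real, absolutely summable coefficients, with $\pi_0=1$. Suppose that*
$$|\Pi(e^{i\xi})|^2=R\Big(1-\sum_{k\ge1}w_k\cos k\xi\Big),\qquad w_k\ge0,\quad\sum_kw_k\le1. \tag{7.1}$$
*Define a linear forecast by $V_n-F_n=\sum_j\pi_j(V_{n-j}-1)$, and put*
$$\alpha_j=\psi_j\sum_{k\ge1}w_k\psi_{j+k}.$$
*Then $\mathrm{MSPE}(F)\le R\,\mathrm{MSPE}_{\exp}$ in each of the following cases.*

*(i) The innovation is Gaussian, and $\sum_{j\ge0}\alpha_j=\sum_{j\ge0}\psi_{j+1}^2$.*

*(ii) The innovation is weakly right-skewed, $(\psi_j)$ is nonincreasing, and*
$$\sum_{j=0}^{J-1}(\alpha_j-\psi_{j+1}^2)\ge0\qquad\text{for all }J\ge1. \tag{7.2}$$

**Proof of Lemma 2.** By Lemma 1 and Jensen's inequality, with weight $1-\sum_kw_k$ placed at zero,
$$\frac{\mathrm{MSPE}(F)}R=e^{c_0}-1-\sum_kw_k(e^{c_k}-1)\le e^{c_0}-\exp\Big(\sum_kw_kc_k\Big).$$
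It is therefore enough to show that
$$\sum_kw_kc_k\ge c_*. \tag{7.3}$$
In case (i), $K(u,v)=uv\,\mathrm{Var}(D_0)$, so (7.3) holds with equality.

For case (ii), put $q(y)=K(\sqrt y,\sqrt y)$ on $[0,1]$. Then $q(0)=0$, and
$$q'(u^2)=\frac{\lambda'(2u)-\lambda'(u)}u=\int_1^2\lambda''(ur)\,dr,\qquad 0<u<1.$$
Thus $q$ is increasing and convex. We claim that
$$K(u,v)\ge q(uv),\qquad u,v\in[0,1]. \tag{7.4}$$
For $0<v\le u<1$, we have
$$u\,\partial_uK-v\,\partial_vK=uv\left\{\frac1v\int_u^{u+v}\lambda''(y)\,dy-\frac1u\int_v^{u+v}\lambda''(y)\,dy\right\}\ge0.$$
The inequality holds because $\lambda''$ is nondecreasing and the first average is over the upper part of the second interval. Hence $K$ is nondecreasing as we move away from the diagonal along a curve on which $uv$ is constant. Symmetry and continuity give (7.4).

By (7.4), the convexity of $q$, and $q(0)=0$,
$$\sum_kw_kc_k\ge\sum_{j\ge0}\sum_kw_k\,q(\psi_j\psi_{j+k})\ge\sum_{j\ge0}q(\alpha_j).$$
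The last step is the classical majorization argument (Hardy et al., 1952). The numbers $q'(\psi_{j+1}^2)$ are nonnegative and nonincreasing in $j$. The tangent inequality, summation by parts, and (7.2) give
$$\sum_{j<J}\{q(\alpha_j)-q(\psi_{j+1}^2)\}\ge\sum_{j<J}q'(\psi_{j+1}^2)(\alpha_j-\psi_{j+1}^2)\ge0.$$
Since $\sum_{j\ge0}q(\psi_{j+1}^2)=c_*$, letting $J\to\infty$ proves (7.3). $\blacksquare$

The next lemma supplies all our lower bounds for squared error. Put $\Psi(z)=\sum_j\psi_jz^j$, and define
$$f_0=|\Psi|^2,\qquad f_x=\Big|\sum_{j\ge0}\frac{e^{x\psi_j}-1}{e^x-1}z^j\Big|^2\quad(x\ne0).$$

**Lemma 3.** *Let $(p_x)$ be a finitely supported probability distribution on $\mathbb R$, and put $f=\sum_xp_xf_x$. There are innovation laws, indexed by $\varepsilon>0$ and with all exponential moments finite, for which*
$$\liminf_{\varepsilon\downarrow0}\frac{\mathrm{MSPE}_{\rm lin}}{\mathrm{MSPE}_{\exp}}\ge S(f).$$
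*They are weakly right-skewed if $(p_x)$ is supported on $[0,\infty)$.*

**Proof of Lemma 3.** Take
$$D_0=\sqrt{\varepsilon p_0}\,N+\sum_{x\ne0}x(P_x-\mathbb EP_x),$$
where $N$ is standard normal, $P_x$ is Poisson with mean $\varepsilon p_x/(e^x-1)^2$, and these variables are independent. If all the jump sizes are positive, then $\lambda'''\ge0$. In all cases,
$$K(u,v)=\varepsilon\left\{p_0uv+\sum_{x\ne0}p_x\frac{(e^{xu}-1)(e^{xv}-1)}{(e^x-1)^2}\right\}.$$
Thus $(c_{|k|})$ is the covariance sequence with spectral density $\varepsilon f$, and $c_0-c_*=K(1,1)=\varepsilon$.

By the Schur product theorem, $e^{c_{|k|}}-1-c_{|k|}$ is a nonnegative definite sequence. Lemma 1 and Szegő's theorem therefore give $\mathrm{MSPE}_{\rm lin}\ge\varepsilon S(f)$. On the other hand,
$$\mathrm{MSPE}_{\exp}=e^{\varepsilon\langle f\rangle}(1-e^{-\varepsilon})=\varepsilon+O(\varepsilon^2).\qquad\blacksquare$$

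**Proof of Theorem 2.** Square-summability of $(\psi_j)$ excludes $a_1=1$. By induction in (3.1), $\psi_j\ge a_1^j$ and $\psi_j\le a_1\psi_{j-1}+1-a_1$. Since $\psi_1=a_1$, it follows that $0<\psi_j<1$ for all $j\ge1$.

*Step 1: the maximizing spectrum.* Put $d=|1-A|^2$ on the unit circle. The functions $1-A$ and $\Psi$ belong to the Hardy space $H^2$, have product one, and equal one at the origin. Applying Jensen's inequality $\langle\log|g|\rangle\ge\log|g(0)|$ to both shows that $\langle\log d\rangle=0$. Also, $d\not\equiv1$, since $\langle d\rangle=1+\sum_ia_i^2$.

The function $t\mapsto\langle\log\{t+(1-t)d\}\rangle$ is therefore continuous and strictly concave on $[0,1]$, and it vanishes at both endpoints. Let $t\in(0,1)$ be its maximizer, and put
$$s=t+(1-t)d,\qquad R=R(a)=S(s)>1.$$
The first-order condition is $\langle(1-d)/s\rangle=0$. Together with $t\langle1/s\rangle+(1-t)\langle d/s\rangle=1$, it gives
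$$\langle1/s\rangle=\langle d/s\rangle=1. \tag{7.5}$$

To bound $R$, put $U=A/(2-A)$. Then $U(0)=0$, and $|A|\le1$ implies $2|U|\le|1+U|$. Hence $4\langle|U|^2\rangle\le1+\langle|U|^2\rangle$, so $\langle|U|^2\rangle\le1/3$. Since $S(|1-A/2|^2)=1$, we obtain
$$R=S\Big(\frac s{|1-A/2|^2}\Big)\le\big\langle t|1+U|^2+(1-t)|1-U|^2\big\rangle=1+\langle|U|^2\rangle\le\frac43.$$

*Step 2: the linear forecast.* Expand
$$d=\langle d\rangle-2\sum_{k\ge1}r_k\cos k\xi,\qquad r_k=a_k-\sum_{i\ge1}a_ia_{i+k}.$$
Assumption 1 gives $r_k\ge0$. This use of monotonicity is a discrete form of an observation of Vigon (2002) on Wiener–Hopf factors. Evaluating at $\xi=0$ gives $2\sum_kr_k\le\langle d\rangle$.

Since $t>0$, we may expand $1/s$ in a convergent geometric series in $\sum_kr_k\cos k\xi$. This yields
$$\frac1s=\sum_{k\in\mathbb Z}G_ke^{ik\xi},\qquad G_k=G_{-k}\ge0,\quad\sum_kG_k<\infty .$$
By (7.5), $G_0=1$. Consequently,
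$$\frac ds=\frac{1-t/s}{1-t}=1-\sum_{k\ge1}w_k\cos k\xi,\qquad w_k=\frac{2tG_k}{1-t}\ge0. \tag{7.6}$$
Setting $\xi=0$ shows that $\sum_kw_k\le1$.

By the Wiener–Lévy theorem, the real Fourier coefficients $\ell_k$ of $\log s$ are absolutely summable. Define
$$\Pi(z)=\{1-A(z)\}\exp\Big(-\sum_{k\ge1}\ell_kz^k\Big).$$
Its coefficients are absolutely summable, $\Pi(0)=1$, and $|\Pi|^2=Rd/s$. Thus (7.1) holds.

*Step 3: majorization.* For $J\ge0$, put $\Psi_J(z)=\sum_{j\ge0}\psi_{J+j}z^j$. The coefficients of $(1-A)\Psi_J$ are
$$g_j=\psi_{J+j}-\sum_{i=1}^ja_i\psi_{J+j-i}.$$
They are nonnegative by (3.1), and $g_0=\psi_J$. Using (7.6) and the nonnegativity of $G$, we find
$$\sum_{j\ge J}(\psi_j^2-\alpha_j)=\Big\langle|\Psi_J|^2\frac ds\Big\rangle=\sum_{i,j\ge0}g_ig_jG_{i-j}\ge\psi_J^2.$$
Equality holds for $J=0$, because $(1-A)\Psi=1$. In other words,
$$\sum_{j\ge J}\alpha_j\le\sum_{j\ge J}\psi_{j+1}^2\quad\text{for all }J,\qquad\sum_{j\ge0}\alpha_j=\sum_{j\ge0}\psi_{j+1}^2.$$
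Subtracting gives (7.2). Lemma 2 now proves both assertions of (a).

*Step 4: sharpness.* Apply Lemma 3 with mass $t$ at zero and mass $1-t$ at $x>0$. By convexity,
$$0\le\frac{e^{x\psi_j}-1}{e^x-1}\le\psi_j.$$
For $j\ge1$, this ratio tends to zero as $x\to\infty$. Dominated convergence and Parseval's identity give $f_x\to1$ in $L^1$.

Since $f_0=1/d\ge1/4$ and the logarithm is Lipschitz on $[t/4,\infty)$,
$$S\{tf_0+(1-t)f_x\}\longrightarrow S(t/d+1-t)=S(s)/S(d)=R.$$
Together with (a), this proves (b). $\blacksquare$

### 7.2 Proof of Theorem 1

The ERGI recursion has $a_i=\beta\gamma^{i-1}$. It satisfies Assumption 1, and its impulse responses are nonincreasing. For (a) and (b), it remains to identify the constant and the filter of Theorem 2.

Here $d=|1-\phi z|^2/|1-\gamma z|^2$. The function $s|1-\gamma z|^2$ is a positive cosine polynomial of degree one with geometric mean $R$. Hence, for some $\theta\in(-1,1)$,
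$$s\,|1-\gamma z|^2=R\,|1-\theta z|^2.$$
For real $c$, expansion in powers of $z$ gives
$$\Big\langle\Big|\frac{1-cz}{1-\theta z}\Big|^2\Big\rangle=1+\frac{(\theta-c)^2}{1-\theta^2}.$$
The two identities in (7.5) thus become
$$R=1+\frac{(\theta-\gamma)^2}{1-\theta^2}=1+\frac{(\theta-\phi)^2}{1-\theta^2}.$$
Since $\phi\ne\gamma$, we must have $\theta=\gamma+\beta/2$, and so $R=R(\gamma,\beta)$. The filter $\Pi(z)=(1-\phi z)/(1-\theta z)$ satisfies $|\Pi|^2=Rd/s$, and it is the prediction-error filter of (2.3). This proves (a) and (b). The formula for the gain follows from $\theta^2-\beta^2/4=\gamma\phi$.

For (c), the prediction-error filter of (2.4) satisfies
$$\Big|\frac{1-z}{1-z/2}\Big|^2=\frac43\Big(1-\sum_{k\ge1}2^{-k}\cos k\xi\Big).$$
Fix $j\ge0$, and put $r=\psi_{j+1}/\psi_j\in(0,1)$. Since $\beta\le\phi$, we have $\psi_{j+k}\ge\psi_jr^k$. With $w_k=2^{-k}$, this gives
$$\alpha_j\ge\psi_j^2\frac r{2-r}\ge\psi_j^2r^2=\psi_{j+1}^2.$$
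Thus (7.2) holds, and Lemma 2 applies with $R=4/3$. $\blacksquare$

### 7.3 Proof of Theorem 3

In case (a), $(\psi_j)$ is nonincreasing and lies in $[0,1]$. Since $\lambda''\ge0$, the function $K$ is nondecreasing in each argument on $[0,1]^2$. Hence $c_1\ge c_*$, and Lemma 1 gives
$$\mathbb E(V_1-V_0)^2=2(e^{c_0}-e^{c_1})\le2\,\mathrm{MSPE}_{\exp}.$$

For sharpness, take $\gamma=0$, so that $\psi_j=\beta^j$. Fix $\rho\in(0,1)$ and an integer $L\ge1$. In Lemma 3, place mass proportional to $\rho^{i-1}$ at $x_i=-\beta^{1/2-i}$, for $i=1,\dots,L$. As $\beta\downarrow0$,
$$\Big(\frac{e^{x_i\psi_j}-1}{e^{x_i}-1}\Big)_{j\ge0}\longrightarrow(\mathbf 1_{\{j<i\}})_{j\ge0}\qquad\text{in }\ell^1.$$
Letting first $\beta\downarrow0$ and then $L\to\infty$, the function $f$ converges uniformly to
$$\sum_{i\ge1}(1-\rho)\rho^{i-1}\Big|\sum_{j=0}^{i-1}z^j\Big|^2=\frac{1+\rho}{|1-\rho z|^2}.$$
The identity holds because both sides have Fourier coefficients $\rho^{|k|}/(1-\rho)$. The limit is bounded away from zero, so $S(f)\to1+\rho$. Letting $\rho\uparrow1$ completes (a).

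For (b), choose an index $J$ and a sign $\varsigma$ by
$$(J,\varsigma)=\begin{cases}(1,1),&\beta>1,\\(1,-1),&\beta<0,\\(2,-1),&0<\beta\le1\text{ and }\phi<0.\end{cases}$$
Put $M=\varsigma\psi_J$ and $M'=\sup_{j\ne J}\max(\varsigma\psi_j,0)$. Since $|\phi|<1$, we have $M>M'\ge\max(\varsigma,0)$ in each case. For $y>0$, the inequality $|e^v-1|\le|v|e^{\max(v,0)}$ gives
$$\sqrt{f_{\varsigma y}}\ge\frac{e^{My}-1-ye^{M'y}\sum_j|\psi_j|}{|e^{\varsigma y}-1|}$$
on the whole circle. The right side tends to infinity with $y$. Lemma 3, applied to a point mass at $\varsigma y$, proves (b). $\blacksquare$

### 7.4 Proof of Theorem 4

Let $D_0=x(P-\varepsilon)$, where $x>0$ and $P$ is Poisson with mean $\varepsilon$. This law is weakly right-skewed. For real $u$, put
$$\eta(u)=\frac{(\mathbb Ee^{uD_0})^2}{\mathbb Ee^{2uD_0}}=\exp\{-\varepsilon(e^{ux}-1)^2\}\le1.$$
The ratio $\widehat V_0/V_0$ is a constant multiple of $e^{-D_0}$. The best constant multiple of $\widehat V_0$ therefore has RMSPE $1-\eta(-1)\le\varepsilon$, which proves (a).

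For (b), fix $J\ge1$ and let $\mathcal G=\sigma(D_{-j}:j>J)$. Write $F_0/V_0=\sum_{i=0}^JT_i$, where
$$T_0=\frac{b_0+\sum_{i>J}b_iV_{-i}}{V_0},\qquad T_i=\frac{b_iV_{-i}}{V_0}\quad(1\le i\le J).$$
Each $T_i$ is a nonnegative $\mathcal G$-measurable factor times a product of powers of $e^{D_0},\dots,e^{D_{-J}}$. For $i\ge1$, the power of $e^{D_{-i}}$ in $T_i$ is $1-\psi_i$. By independence,
$$\mathbb E[T_i\mid\mathcal G]^2\le\eta_i\,\mathbb E[T_i^2\mid\mathcal G],\qquad\eta_0=\prod_{j=0}^J\eta(-\psi_j),\quad\eta_i=\eta(1-\psi_i)\quad(i\ge1).$$

Put $\bar\eta=\sum_{i=0}^J\eta_i$. The Cauchy–Schwarz inequality and the nonnegativity of the $T_i$ give
$$\mathbb E[F_0/V_0\mid\mathcal G]^2\le\bar\eta\,\mathbb E[(F_0/V_0)^2\mid\mathcal G].$$
Completing the square shows that $\mathbb E[(F_0/V_0-1)^2\mid\mathcal G]\ge1-\bar\eta$.

Since $0<\psi_i<1$ for $i\ge1$, we have $\bar\eta\to e^{-\varepsilon(J+1)}$ as $x\to\infty$. Choose $J$, and then $x$, so that $\bar\eta\le\varepsilon$. These choices do not depend on the coefficients $b_i$, so (b) follows. $\blacksquare$
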